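# The Pace of Induction by Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Osherson asked whether something like induction by enumeration can measure the difficulty of problems in their first-order paradigm of inquiry. We show that it can, if order types are replaced by rates of growth. A *deadline* bounds the amount of well-chosen data needed to elicit the right conjecture in each of a given sequence of compact test cases. For every solvable problem, the attainable deadlines are, up to a fixed recursive rescaling, the functions that dominate a family defined from universal formulas. A form of enumerative induction attains all of them, up to such a rescaling.

For problems given by a countable list of first-order theories, with their standard test cases, the family is analytic. If the list is effective, the oracles that solve the problem are exactly those that compute a function dominating a certain $\Sigma^1_1$ family. Conversely, with one constant, one unary function symbol and one binary predicate, every analytic family occurs in the first sense and every $\Sigma^1_1$ family in the second. We also answer Martin and Osherson's two questions about discrete types for problems whose cells are elementary classes.

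## 1 Introduction

Here is a game in which the whole difficulty is knowing how long to wait. A binary sequence $y$ with infinitely many zeros is known to both players. Let $u_j$ be the initial segment of $y$ that ends at its $j$th zero. Nature reveals a binary sequence of her choice, one bit at a time. Law $j$ says that her sequence is $u_j$ followed by ones forever. Your guesses must settle on the true law, or on "none" if every law is false.

Guessing the first unrefuted law fails, since on $y$ itself you never say "none." The remedy is to hold law $j$ back until the run of ones after $u_j$ has outlasted the corresponding run in $y$. No winning player can be much quicker. On $y$ she says "none" from some point on, so she keeps almost every law waiting through its run. The game is thus as hard as the runs of $y$ are long.

Our purpose is to show that this game is typical of first-order inquiry. [Martin & Osherson, 2001] proved that a segmental form of enumerative induction solves every solvable problem. They hoped to grade problems by the order type of the list of universal formulas required, but found that $\omega$ always suffices. They closed by asking for a measure of difficulty that reflects the use of an information resource and does not presuppose computable scientists. They suggested that something like enumeration might supply it.

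We obtain the following results.

- Relative to any sequence of compact test cases, the data requirements of a solvable problem are given by a set of growth rates. Enumeration is optimal for this resource, up to an overhead that is independent of the problem [Theorem (12)].
- For effective lists of theories, growth is also the only computational resource. A successful scientist computes a fast enough function, and any such function yields a successful enumerator [Theorem (19)].
- In a fixed finite vocabulary, the growth requirements posed by lists of theories are exactly those of dominating an analytic family of functions. Each already arises from asking which of a list of universal sentences is true, if any [Theorem (20) and Corollary (24)].

Several earlier ideas enter. The use of enumeration as a standard of efficiency goes back to [Gold, 1967]. Locking sequences, and enumeration under a growth bound, are due to [Blum & Blum, 1975]. The passage from locking to universal formulas by compactness follows [Osherson *et al.*, 1991], where one machine with access to the background theory decides every solvable question about a single sentence. Domination underlies the theorem of [Adleman & Blum, 1991] that exactly the high oracles identify all recursive functions. Hyperarithmetical phenomena in inquiry appear in [Kelly & Schulte, 1995].

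Later work grades problems by ordinal bounds on mind changes, where such bounds exist [Luo & Schulte, 2006, Martin *et al.*, 2006]. For families of structures taken up to isomorphism, [Bazhenov *et al.*, 2020] relate learning with an oracle to infinitary $\Sigma_2$ sentences computable in it. [Bazhenov & San Mauro, 2021] show that the halting problem suffices for learnable finite families of computable structures, and that some oracle can be needed. To our knowledge, neither the data requirements nor the oracle requirements of infinite lists of theories have been classified.

Sections 2 and 3 give the definitions, and Sections 4 to 6 prove the three results above. Section 7 returns to order types.

## 2 Preliminaries

The paradigm is that of [Martin & Osherson, 1998, 2001], with cells named by numbers.

### 2.1 Language and data

The vocabulary **Sym** is countable and effectively given. The variables are $v_0,v_1,\ldots$, and all structures are countable. Expressions are written over a finite alphabet, with subscripts in unary. The *size* $|x|$ of an expression is its number of characters, so there are finitely many expressions of each size.

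A $\forall$ *formula* has the form $\forall\bar y\beta$ with $\beta$ quantifier-free. Finite conjunctions, disjunctions and substitution instances of $\forall$ formulas are put in this form by a fixed effective procedure. The empty disjunction is the false sentence $\bot$. A $\pi$-*set* is a set of $\forall$ formulas with finitely many free variables in all.

A *full assignment* to $\mathcal S$ maps the variables onto its domain. An *environment* for $\mathcal S$ and a full assignment $h$ is an infinite sequence $e$ listing exactly the atomic and negated atomic formulas true in $\mathcal S$ under $h$. Its initial segment of length $k$ is $e[k]$, and *SEQ* is the set of all such segments. We use $\sigma\in SEQ$ also for the conjunction of its entries. Note that $\sigma$ has at most $|\sigma|$ entries and at most $|\sigma|$ terms (counting subterms), and that its variables are among $v_0,\ldots,v_{|\sigma|}$.

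Say that $\sigma$ *refutes* $\forall\bar y\beta$ if, for some $\bar u$ among $v_0,\ldots,v_{|\sigma|}$, the formula $\sigma\wedge\beta(\bar u/\bar y)$ is truth-functionally inconsistent. This relation is decidable, and it persists when $\sigma$ is extended. Since a full assignment names every counterexample, we have:

(1) LEMMA: Let $e$ be an environment for $\mathcal S$ and $h$. A $\forall$ formula is false in $\mathcal S$ under $h$ iff some $e[k]$ refutes it.

### 2.2 Problems and scientists

A *problem* $\mathbf P$ is a sequence $P_0,P_1,\ldots$ of disjoint classes of structures, its *cells*. Empty cells are allowed as placeholders. A *scientist* is a partial map $\Psi:SEQ\to N$. It *solves* $\mathbf P$ if, whenever $e$ is an environment for a member of $P_i$, we have $\Psi(e[k])=i$ for almost all (that is, all but finitely many) $k$. An oracle $Z$ *solves* $\mathbf P$ if some scientist partial recursive in $Z$ does.

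(2) DEFINITION: An *axiomatic* problem is given by sets of sentences $T_0,T_1,\ldots$ and a map $\lambda:N\to N$, with $P_i=\bigcup\{MOD(T_j)\mid\lambda(j)=i\}$. It is *elementary* if $\lambda$ is the identity. It is *effective* if the $T_j$ are uniformly r.e. and $\lambda$ is recursive.

We use the tip-off theorem of [Martin & Osherson, 1998, Sec. 3.2] in the following form.

(3) THEOREM: If $\mathbf P$ is solvable, there are $\pi$-sets $\pi_t$ and numbers $j_t$, for $t\in N$, such that:

(a) for every $\mathcal S\in\bigcup\mathbf P$ and full assignment $h$, some $\pi_t$ is true in $\mathcal S$ under $h$;

(b) $\pi_t$ is satisfiable in no cell other than $P_{j_t}$.

Let $a$ assign elements of $\mathcal S$ to the variables of $\sigma$ so as to make $\sigma$ true. We call $(\sigma,a)$ a *record* in $\mathcal S$. A *continuation* of it is any $\tau\in SEQ$ that extends $\sigma$ and is true in $\mathcal S$ under some extension of $a$. The next fact is the familiar locking lemma.

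(4) LEMMA: If $\Psi$ solves $\mathbf P$ and $\mathcal S\in P_i$, then some record in $\mathcal S$ is *locking*: $\Psi(\tau)=i$ for all its continuations $\tau$.

*Proof:* Otherwise, build an increasing sequence of records, starting from the empty one. At step $t$, first pass to a continuation on which $\Psi$ does not output $i$. Then name the $t$th element of $\mathcal S$ (if there is one) by a fresh variable $v$, and append $v=v$. Finally, assign any unassigned variables of the $t$th atomic formula, and append that formula or its negation, whichever is true. The result is an environment for $\mathcal S$ on which $\Psi$ fails infinitely often. ■

### 2.3 Rates of growth

Write $w\le^*g$ if $w(k)\le g(k)$ for almost all $k$. A function $g\in N^N$ *dominates* $A\subseteq N^N$ if $w\le^*g$ for every $w\in A$.

A *scale* is a nondecreasing recursive function $\rho$ with $\rho(k)\ge k$. The corresponding *rescaling* of $f$ is
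$$f^\rho(k)=\rho\Big(k+\max_{j\le\rho(k)}f(j)\Big).$$
Two successive rescalings are bounded by a single one, whose scale depends only on the two given scales.

## 3 Deadlines and paces

### 3.1 Deadlines

Nature can postpone any datum, so the time of convergence cannot in general be bounded. We ask instead how much data a cooperative informant must supply before the scientist gives the right answer. As in any theory of complexity, the bound is a function on a list of instances.

(5) DEFINITION: A *benchmark* for $\mathbf P$ is a sequence of *cases* $C_k$, with *labels* $\ell(k)$ and *arities* $p(k)$, where $1\le p(k)\le k+1$. We require the following.

(a) $C_k$ is a (possibly empty) class of pairs $(\mathcal S,\bar b)$, where $\mathcal S\in P_{\ell(k)}$ and $\bar b$ is a $p(k)$-tuple from $\mathcal S$.

(b) $C_k$ is *compact*: a set of $\forall$ formulas in $v_0,\ldots,v_{p(k)-1}$ is satisfied by a member of $C_k$ whenever each of its finite subsets is.

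The benchmark is *exhaustive* if every pair $(\mathcal S,\bar b)$, with $\mathcal S\in\bigcup\mathbf P$ and $\bar b$ nonempty, belongs to some case.

(6) EXAMPLE: An axiomatic problem has a *standard* benchmark. For the Cantor pair $k=\langle j,m\rangle$, let $C_k$ consist of all $(m+1)$-tuples in models of $T_j$, with label $\lambda(j)$. It is exhaustive, and (5)b holds by the compactness and Löwenheim–Skolem theorems. Axiomatic problems carry this benchmark unless another is specified.

In an arbitrary problem, each single pair $(\mathcal S,\bar b)$ is compact. So any countable choice of such pairs, padded with empty cases, is a benchmark.

(7) DEFINITION: Scientist $\Psi$ *meets the deadline* $d\in N^N$ if the following holds for every $k$ and every $(\mathcal S,\bar b)\in C_k$. Each record $(\sigma,a)$ in $\mathcal S$, with $|\sigma|\le k$ and all values of $a$ among $\bar b$, has a continuation $\tau$ such that $|\tau|\le d(k)$ and $\Psi(\tau)=\ell(k)$.

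We call $d$ a *deadline for* $\mathbf P$ if some scientist solves $\mathbf P$ and meets $d$.

No computability is assumed here. Moreover, only one correct conjecture is required, on data chosen to help. A lower bound on deadlines is therefore a strong form of lower bound on the use of data.

### 3.2 Paces

We now define a quantity that makes no mention of scientists. Let $W_k$ be the set of $\forall$ formulas in $v_0,\ldots,v_{p(k)-1}$ that are false of every member of $C_k$.

(8) DEFINITION: A *schedule* presents each $W_k$ as the union of finite sets $W_{k,0}\subseteq W_{k,1}\subseteq\cdots$. We write $\chi_{k,m}$ for the disjunction of $W_{k,m}$.

In the *size schedule*, $W_{k,m}$ holds the members of $W_k$ of size at most $m$. For an effective problem, the $W_k$ are uniformly r.e. by the completeness theorem. In its *proof schedule*, $W_{k,m}$ holds the members enumerated within $m$ steps.

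(9) DEFINITION: Fix a benchmark and a schedule. Let $\mathcal S\in P_i$, and let $F$ be a finite subset of its domain. If $\ell(k)=i$, put $r_{\mathcal S,F}(k)=0$. Otherwise, let $r_{\mathcal S,F}(k)$ be the least $m$ such that $\chi_{k,m}$ holds of every $p(k)$-tuple from $\mathcal S$ that contains $F$, or $\infty$ if there is no such $m$.

(a) $g\in N^N$ is a *pace* if for every $\mathcal S\in\bigcup\mathbf P$ there is a finite $F$ with $r_{\mathcal S,F}\le^*g$.

(b) $w\in N^N$ is a *demand* if there is $\mathcal S\in\bigcup\mathbf P$ with $w\le^*r_{\mathcal S,F}$ for every finite $F$.

Thus $r_{\mathcal S,F}(k)$ says how far one must go through the universal formulas to tell $\mathcal S$ from the $k$th case, once the objects in $F$ have been named. It can only decrease as $F$ grows.

Call a sequence of formulas $\gamma_k\in W_k$ a *separator* if each $\mathcal S\in P_i$ has a finite subset $F$ with the following property: for almost all $k$ with $\ell(k)\ne i$, $\gamma_k$ holds of every $p(k)$-tuple containing $F$. Given a separator, any $g$ with $\gamma_k\in W_{k,g(k)}$ for all $k$ is a pace.

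(10) LEMMA:

(a) A function is a pace iff it dominates the family of demands.

(b) The demands of an axiomatic problem form an analytic set. For an effective problem with its proof schedule they form a $\Sigma^1_1$ set, uniformly in an index for the problem.

*Proof:* (a) A pace plainly dominates every demand. Suppose that $g$ is not a pace, as witnessed by $\mathcal S$. Let finite sets $F_0\subseteq F_1\subseteq\cdots$ exhaust its domain, and choose $k_0<k_1<\cdots$ with $r_{\mathcal S,F_t}(k_t)>g(k_t)$. Put $w(k_t)=g(k_t)+1$, and let $w$ be zero elsewhere. If $F\subseteq F_t$, then $w(k_t)\le r_{\mathcal S,F_t}(k_t)\le r_{\mathcal S,F}(k_t)$. So $w$ is a demand, and $w\not\le^*g$.

(b) In (9)b it suffices to quantify over $j$ and over models of $T_j$ whose domain is $N$ or a finite initial segment of $N$. Satisfaction is $\Delta^1_1$, and the remaining quantifiers range over numbers. So the set of demands is $\Sigma^1_1$ in the list of theories, $\lambda$, and the schedule. ■

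(11) EXAMPLE: Suppose that finitely many sentences $\theta_0,\ldots,\theta_n$ partition the models of a theory $T$ into a solvable problem. Then each $\theta_i$ is equivalent over $T$ to a sentence $\exists\bar x\varphi_i$ with $\varphi_i$ universal [Martin & Osherson, 1998, Theorem (55), p. 81]. Let $\mathcal S\in P_i$, and let $F$ contain a witness for $\varphi_i$. Every $p(k)$-tuple containing $F$ satisfies an instance of $\varphi_i$ of size $O(k)$, and this instance lies in $W_k$ when $\ell(k)\neq i$. So for the size schedule, $k\mapsto k^2$ is a pace for all such problems at once.

## 4 Enumeration is nearly optimal

Our first theorem says that deadlines and paces are essentially the same thing. The enumerators it mentions are defined in (14) below.

(12) THEOREM: There is a scale $\rho$, depending only on **Sym**, with the following properties. Let $\mathbf P$ be any problem, with any benchmark, and let $A$ be its family of demands for the size schedule.

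(a) Every scientist that solves $\mathbf P$ meets some deadline. If it meets $d$, then $d^\rho$ dominates $A$.

(b) Suppose that $\mathbf P$ is solvable or that the benchmark is exhaustive. If $g$ dominates $A$, then an enumerator solves $\mathbf P$ and meets $g^\rho$.

We start by extracting a pace from an arbitrary scientist.

(13) LEMMA: Let $\Psi$ solve $\mathbf P$, and fix a benchmark.

(a) $\Psi$ meets some deadline.

(b) If $\Psi$ meets $d$, there is a separator whose $k$th member has size bounded by a recursive function of $k+d(k)$. This function depends only on **Sym**.

(c) Suppose that $\mathbf P$ is effective, with its standard benchmark, and that $\Psi$ is partial recursive in $Z$. Then $Z$ computes a deadline met by $\Psi$, and a pace for the proof schedule.

*Proof:* Fix $k$ and $D$. For each $\sigma$ of size at most $k$, form the $\forall$ formula
$$\sigma\wedge\bigwedge\{\forall\bar y_\tau\neg\tau\mid \tau\text{ extends }\sigma,\ |\tau|\le D,\ \Psi(\tau)=\ell(k)\},$$
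where $\bar y_\tau$ lists the variables of $\tau$ that are not in $\sigma$. Substitute variables among $v_0,\ldots,v_{p(k)-1}$ for its free variables in all possible ways, avoiding capture. Let $\gamma_{k,D}$ be the disjunction of the results, over all such $\sigma$.

Thus $\gamma_{k,D}$ holds of $\bar b$ in $\mathcal S$ iff some record of size at most $k$, with values among $\bar b$, has no continuation of size at most $D$ that elicits $\ell(k)$. Hence $\Psi$ meets $d$ iff $\gamma_{k,d(k)}\in W_k$ for all $k$. Also, $\gamma_{k,D+1}$ implies $\gamma_{k,D}$.

(a) Suppose that $\gamma_{k,D}\notin W_k$ for every $D$. By compactness of $C_k$, one of its members $(\mathcal S,\bar b)$ satisfies all the $\gamma_{k,D}$. Only finitely many records are involved, so one of them, $(\sigma,a)$, has no continuation at all that elicits $\ell(k)$. But $a$ extends to a full assignment, and $\sigma$ begins an environment for $\mathcal S$ and that assignment. This contradicts the success of $\Psi$ on $P_{\ell(k)}$.

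(b) Let $\mathcal S\in P_i$. Take a locking record $(\sigma,a)$, and let $F$ be the range of $a$. If $k\ge|\sigma|$ and $\ell(k)\ne i$, this record witnesses $\gamma_{k,D}$ for every $D$ and every $p(k)$-tuple containing $F$. So the formulas $\gamma_{k,d(k)}$ are a separator. Given $k$ and $D$, only finitely many formulas can be $\gamma_{k,D}$, whatever the problem, benchmark and scientist. A finite list containing them can be computed from $k$ and $D$, which gives the bound.

(c) In the definition of $\gamma_{k,D}$, count $\Psi(\tau)=\ell(k)$ only if the computation halts within $D$ steps. The arguments for (a) and for the separator property are unchanged, and $\gamma_{k,D}$ is now computable from $Z$. Given $k$, search for $D$ and $m$ with $\gamma_{k,D}\in W_{k,m}$. The values $D$ form a deadline met by $\Psi$, and the values $m$ form a pace. ■

For the converse we apply Gold's method to $\pi$-sets: keep a hypothesis until it is refuted, then take the next one.

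(14) DEFINITION: A *hypothesis* is a $\pi$-set $K$, given as the union of finite stages $K^0\subseteq K^1\subseteq\cdots$. Unions of hypotheses are formed stage by stage.

An *enumerator* is given by a list of entries $(K_t,i_t)$, $t\in N$, each a hypothesis with a label. It keeps a pointer $t$, initially $0$. On receiving a datum, it increases $t$ by one if the data $\sigma$ received so far refute a member of $K_t^{|\sigma|}$. Its conjecture is always the label $i_t$ at the pointer.

By Lemma (1), in an environment for $\mathcal S$ and $h$ the pointer comes to rest on the first hypothesis true under $h$, if there is one.

Fix a schedule and a pace $g$. For $n\le k$, let $\eta_{k,n}$ be the following $\forall$ formula in $v_0,\ldots,v_{n-1}$.

(15) $\displaystyle\forall y_0\ldots y_{p(k)-1}\Big[\Big(\bigwedge_{t<n}\ \bigvee_{u<p(k)}v_t=y_u\Big)\to\chi_{k,g(k)}(\bar y)\Big]$

Let $H(i,n)$ be the hypothesis whose $m$th stage is $\{\eta_{k,n}\mid n\le k\le m,\ \ell(k)\ne i\}$. It has three useful properties.

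(16) (a) If $\mathcal S\in P_i$ and $h$ is full, then $H(i,n)$ is true under $h$ for almost all $n$.

(b) If $(\mathcal S,\bar b)\in C_k$ and $v_0,\ldots,v_{n-1}$ are given values among $\bar b$, then $\eta_{k,n}$ is false.

(c) If the benchmark is exhaustive, then $H(i,n)$ is satisfiable in no cell other than $P_i$.

For (a), take $F$ as in (9)a. It suffices that $F\subseteq\{h(v_0),\ldots,h(v_{n-1})\}$ and that $r_{\mathcal S,F}(k)\le g(k)$ for all $k\ge n$. For (b), the tuple $\bar b$ is a counterexample, since $\chi_{k,g(k)}$ is false of it. For (c), take values for $v_0,\ldots,v_{n-1}$ in a structure from another cell. Include them in a nonempty tuple longer than $p(0),\ldots,p(n-1)$. This tuple belongs to a case $C_k$ with $k\ge n$ and $\ell(k)\ne i$, and (b) applies.

(17) LEMMA: Let $g$ be a pace, and suppose that $\mathbf P$ is solvable or that the benchmark is exhaustive. Then an enumerator solves $\mathbf P$, with the following further properties.

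(a) For the size schedule, it meets a deadline bounded by a recursive function of $k+g(k)$ that depends only on **Sym**.

(b) For an effective problem with its standard benchmark and proof schedule, it is recursive in $g$.

*Proof:* The list consists of finite blocks, numbered $0,1,2,\ldots$. If the benchmark is exhaustive, block $n$ is
$$\big(H(\ell(0),n),\ell(0)\big),\ \ldots,\ \big(H(\ell(n),n),\ell(n)\big).$$
Otherwise, take $\pi_t$ and $j_t$ from Theorem (3), dividing each $\pi_t$ into stages in any way. Block $n$ then lists $(\pi_t\cup H(j_t,n),\,j_t)$ for $t\le n$, followed by $(\{\bot\}\cup H(\ell(n),n),\,\ell(n))$.

In either case, (16)a, (16)c and Theorem (3) show two things. For each $\mathcal S\in\bigcup\mathbf P$ and each full assignment, some hypothesis in the list is true. And each true hypothesis carries the right label. So the enumerator solves $\mathbf P$. Clause (b) is clear from the first form of the list.

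To prove (a), let $(\mathcal S,\bar b)\in C_k$, and let $(\sigma,a)$ be a record as in Definition (7). Extend $a$ so that all of $v_0,\ldots,v_k$ have values among $\bar b$. By (16)b, each of $\eta_{k,0},\ldots,\eta_{k,k}$ is then false. Name a counterexample to each, using the variables $v_{k+1},v_{k+2},\ldots$ in order. Let $\delta$ list $v=v$ for these variables, together with the true literal for each atomic formula in the falsified instances. Then $\delta$ refutes every $\eta_{k,n}$ with $n\le k$.

Let $\tau^*$ be $\sigma$ followed by $\delta$, and then by $k+(k+2)^2$ copies of $v_0=v_0$. For the size schedule, a finite list containing all possible $\eta_{k,n}$ can be computed from $k$ and $g(k)$. So $|\tau^*|$ has a bound of the required kind. We claim that the enumerator conjectures $\ell(k)$ on some initial segment of $\tau^*$ that extends $\sigma$.

Let $t^*$ be the position of the last entry of block $k$. This entry has label $\ell(k)$, and $k\le t^*<(k+2)^2$. After $\sigma$ the pointer is at most $k$, and it never skips a position. If the claim failed, the pointer would therefore stay below $t^*$, at labels other than $\ell(k)$. Each such entry lies in a block $n\le k$ and contains $\eta_{k,n}$ from stage $k$ on. So each of the last $(k+2)^2$ data would advance the pointer, a contradiction. ■

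*Proof of Theorem (12):* By Lemma (10)a, the functions that dominate $A$ are the paces. Choose a scale that exceeds the recursive functions in Lemmas (13)b and (17)a. Clause (a) then follows from Lemma (13), and clause (b) from Lemma (17). ■

(18) COROLLARY: If any scientist solves $\mathbf P$ and meets $d$, then an enumerator solves $\mathbf P$ and meets $(d^\rho)^\rho$. A problem with an exhaustive benchmark is solvable iff some function dominates its demands.

## 5 Oracles

For axiomatic problems, the enumerator of Lemma (17) needs no tip-offs to be supplied. It is built from the theories and one function, and any faster function would serve as well. So the only thing an oracle can contribute is a rate of growth.

(19) THEOREM: Let $\mathbf P$ be effective, and let $A$ be its family of demands for the proof schedule. Then $A$ is $\Sigma^1_1$, and an oracle solves $\mathbf P$ iff it computes a function that dominates $A$.

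*Proof:* By Lemma (13)c, an oracle that solves $\mathbf P$ computes a pace. By Lemma (17)b, an oracle that computes a pace solves $\mathbf P$. Now apply Lemma (10). ■

## 6 Every analytic family occurs

A measure of difficulty is of little use if it collapses. We now show that the only constraint on ours, for axiomatic problems, is the one in Lemma (10)b.

Let **Sym** consist of a constant $\overline 0$, a unary function symbol $s$, and a binary predicate $R$. Write $\overline m$ for $s^m\overline 0$, $Ux$ for $Rxx$, and $x\prec y$ for $Rxy\wedge x\ne y$. A structure $\mathcal S$ determines a binary sequence $z_{\mathcal S}$, with $z_{\mathcal S}(m)=1$ iff $U\overline m$ holds. For a finite binary string $u$, let $[u]$ be the quantifier-free sentence saying that $z_{\mathcal S}$ begins with $u$.

A *word* is a finite binary string ending in $0$. For a word $u$ of length $n$, let
$$\theta_u\ =\ [u]\ \wedge\ \forall x\,U(s^nx)\ \wedge\ \forall x_0\ldots x_n\,\neg(x_0\prec x_1\wedge\cdots\wedge x_{n-1}\prec x_n).$$
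This universal sentence implies $z_{\mathcal S}=u111\cdots$, so distinct words give incompatible sentences. Each $\theta_u$ is also incompatible with the $\forall\exists$ sentence
$$\theta_*\ =\ \exists xy\,(x\prec y)\ \wedge\ \forall xy\,\exists x'\,(x\prec y\to y\prec x').$$

Fix a recursive list $u_1,u_2,\ldots$ of all words, without repetition. Given a set $L$ of words, define an elementary problem $\mathbf P(L)$ as follows. For $j\ge1$, let $T_j=\{\theta_{u_j}\}$ if $u_j\in L$, and $T_j=\{\bot\}$ otherwise. Let $T_0$ be either $\{\theta_*\}$ or $\{\neg\theta_u\mid u\in L\}$.

Everything in this section holds for both choices of $T_0$. With the first, each cell is given by a single sentence. With the second, the problem is to say which of a list of universal sentences is true, if any.

(20) THEOREM: For this vocabulary there is a scale $\rho$ with the following property. For every analytic $A\subseteq N^N$ there is a set $L$ of words such that:

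(a) if $d$ is a deadline for $\mathbf P(L)$, then $d^\rho$ dominates $A$;

(b) if $g$ dominates $A$, then $g^\rho$ is a deadline for $\mathbf P(L)$;

(c) if $A$ is $\Sigma^1_1$, then $L$ is recursive, uniformly in an index for $A$, and an oracle solves $\mathbf P(L)$ iff it computes a function that dominates $A$.

The proof turns on the condition met in the opening game. Write $lh(u)$ for the length of $u$. Say that $g$ *screens* $L$ if each infinite binary sequence begins with $u1^{g(lh(u))+1}$ for only finitely many $u\in L$.

(21) LEMMA: For every analytic $A$ there is a set $L$ of words such that a function screens $L$ iff it dominates $A$. If $A$ is $\Sigma^1_1$, then $L$ is recursive, uniformly in an index for $A$.

*Proof:* Write $A=\{w\mid\exists f\,\forall n\,(w{\restriction}n,f{\restriction}n)\in V\}$, where $V$ is a tree containing the root. Take $V$ recursive if $A$ is $\Sigma^1_1$. Identify nodes with their numerical codes, and let the word $1^{m_0}0\cdots1^{m_q}0$ code the sequence $(m_0,\ldots,m_q)$.

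Consider sequences of the form
$$(c_0,x_0,y_0,\ \ldots,\ c_{q-1},x_{q-1},y_{q-1},\ c_q,x_q),\qquad q\ge0.$$
Let $n_t$ be the length of the word coding the initial part that ends with $x_t$. Put the word coding the whole sequence in $L$ iff:

- $c_0,\ldots,c_q$ are nodes of $V$, each extending the one before; and
- for $t<q$, the node $c_{t+1}$ has length greater than $n_t$, and its first component takes the value $y_t$ at $n_t$.

The entries $x_t$ are padding. The witness $f$ is recorded only in the entries $c_t$, which screening does not have to bound.

Suppose that $g$ dominates $A$, and let $z$ have infinitely many initial segments in $L$. Then $z$ codes an infinite sequence obeying both conditions. Its nodes $c_t$ determine a branch $(w,f)$ of $V$, so $w\in A$. The initial segments of $z$ in $L$ have the lengths $n_t$, and the $t$th is followed by a run of exactly $y_t=w(n_t)$ ones. For almost all $t$ this is at most $g(n_t)$. Hence $g$ screens $L$.

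Conversely, suppose that $(w,f)$ is a branch of $V$ and $w(n)>g(n)$ for infinitely many $n$. Let $c_0$ be the root. Given the sequence up to $c_t$, the choice of $x_t$ can make $n_t$ any sufficiently large number. Choose it so that $w(n_t)>g(n_t)$. Then put $y_t=w(n_t)$, and let $c_{t+1}$ be the restriction of $(w,f)$ to $n_t+1$. The binary sequence so obtained shows that $g$ does not screen $L$. ■

For a word $u=u_j$ of length $n$, let $k_u=\langle j,2n-1\rangle$. This indexes the case of $2n$-tuples in models of $T_j$.

(22) LEMMA: If $d$ is a deadline for $\mathbf P(L)$, then $g(n)=\max\{d(k_u)\mid lh(u)=n\}$ screens $L$. (Put $g(0)=0$.)

*Proof:* Let $\Psi$ solve $\mathbf P(L)$ and meet $d$. For a binary sequence $z$, define a structure $\mathcal S_z$ with domain $N\cup\{o_0,o_1,\ldots\}$. The constant denotes $0$. The function $s$ is the successor on $N$ and fixes each $o_p$. Finally,
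$$R=\{(m,m)\mid z(m)=1\}\cup\{(o_p,o_q)\mid p\le q\}.$$
Then $\mathcal S_z\models\theta_*$, so $\mathcal S_z\in P_0$. For a word $u$ of length $n$, let $\mathcal S_u$ be the substructure of $\mathcal S_{u111\cdots}$ on $N\cup\{o_0,\ldots,o_{n-1}\}$. Then $\mathcal S_u\models\theta_u$.

Fix $z$, and a locking record $(\sigma,a)$ in $\mathcal S_z$. Suppose that $z$ begins with $u1^{g(n)+1}$, where $u\in L$ has length $n$. Suppose also that $n$ is so large that $|\sigma|\le 2n-1$ and every term of $\sigma$ takes its value in
$$G=\{0,\ldots,n-1,o_0,\ldots,o_{n-1}\}.$$
It suffices to derive a contradiction.

The structures $\mathcal S_z$ and $\mathcal S_u$ agree on $G$, so $(\sigma,a)$ is a record in $\mathcal S_u$. A tuple listing $G$ in $\mathcal S_u$ belongs to the case $k_u$, and $|\sigma|\le k_u$. Hence there is $\tau$ extending $\sigma$, true in $\mathcal S_u$ under some $a'\supseteq a$, with $|\tau|\le g(n)$ and $\Psi(\tau)\ne0$.

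Let $Y$ be the set of numbers $\ge n$ that are values under $a'$ of terms of $\tau$, including subterms. It has at most $g(n)$ elements. Let $\mu$ fix $G$ and map $Y$ in increasing order onto an interval beginning at $n$. Then $\mu$ is injective, and $\mu(sx)=s\mu(x)$ whenever $x$ and $sx$ both lie in $G\cup Y$. By induction, the value of each term of $\tau$ in $\mathcal S_z$ under $\mu\circ a'$ is the $\mu$-image of its value in $\mathcal S_u$ under $a'$.

Since $z$ is $1$ throughout $\mu(Y)$, the map $\mu$ also preserves $R$ and its negation. So $\tau$ is a continuation of $(\sigma,a)$ in $\mathcal S_z$. Locking gives $\Psi(\tau)=0$, a contradiction. ■

(23) LEMMA: If $g$ screens $L$, then $\mathbf P(L)$ has a separator that is recursive in $g$ and $L$. Its sizes are bounded by a rescaling of $g$ whose scale is independent of $g$ and $L$.

*Proof:* Define $\gamma_k$ according to the label $j=\ell(k)$.

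*Case 1:* $j=0$. Let $\gamma_k$ be the disjunction of the $\theta_u$ with $u\in L$ and $lh(u)\le k$.

*Case 2:* $j\ge1$ and $u_j\notin L$. Then $C_k$ is empty. Let $\gamma_k$ be $v_0=v_0$.

*Case 3:* $j\ge1$ and $u=u_j\in L$. Write $\theta_u$ as $\forall\bar y\beta$. Let $\gamma_k$ be the disjunction of $\neg[u1^{g(lh(u))+1}]$ with all instances of $\neg\beta$ in the variables $v_0,\ldots,v_{p(k)-1}$.

In each case $\gamma_k\in W_k$, and the claims about size and computability are immediate.

Let $\mathcal S\in P_i$. Only finitely many $u\in L$ are such that $\mathcal S\models[u1^{g(lh(u))+1}]$. For each of these with $\theta_u$ false in $\mathcal S$, put a counterexample to $\theta_u$ into $F$. Now let $\ell(k)\ne i$. In Cases 2 and 3, $\gamma_k$ holds of every $p(k)$-tuple containing $F$. In Case 1 we have $i\ne0$, so $\mathcal S\models\theta_{u_i}$, and $\gamma_k$ is true once $k\ge lh(u_i)$. ■

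*Proof of Theorem (20):* Take $L$ from Lemma (21). The function in Lemma (22) is bounded by a fixed rescaling of $d$, which gives (a). If $g$ dominates $A$, then by Lemma (23) a fixed rescaling of $g$ is a pace for the size schedule. Lemma (17)a then gives (b).

For (c), note that $\mathbf P(L)$ is effective. An oracle that solves it computes a deadline by Lemma (13)c, and hence a function that screens $L$. Conversely, an oracle that computes a screening function computes a separator. By searching, it computes a pace for the proof schedule, so it solves $\mathbf P(L)$ by Lemma (17)b. ■

Combining Theorems (12), (19) and (20) with Lemma (10)b, we obtain the classification.

(24) COROLLARY:

(a) Up to a rescaling that depends only on the vocabulary, the deadlines for any axiomatic problem are the functions that dominate some analytic family. Every analytic family arises in this way from a problem $\mathbf P(L)$.

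(b) The oracles that solve any effective problem are those that compute a function dominating some $\Sigma^1_1$ family. Every $\Sigma^1_1$ family arises in this way from a problem $\mathbf P(L)$ with $L$ recursive.

Choosing among incompatible universal sentences, one of which is true, is the task that Gold's method solves outright. By the corollary, allowing the answer "none" produces every level of difficulty that lists of first-order theories can have.

Known facts about domination now transfer to inquiry. We use the theorem of [Kechris, 1977] that a $\Sigma^1_1$ family dominated by some function is dominated by a hyperarithmetical one.

(25) COROLLARY: In (b), (c) and (d), let **Sym** and $\rho$ be as in Theorem (20).

(a) Every solvable effective problem has a hyperarithmetical solution that meets a hyperarithmetical deadline.

(b) For every hyperarithmetical $f$ there is a solvable effective problem such that $f\le^*d^\rho$ for every deadline $d$, even those met by noncomputable scientists.

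(c) The set of indices of solvable effective problems is $\Pi^1_1$-complete.

(d) For every r.e. set $B$ there is an effective problem solved by exactly the oracles that compute $B$. There are two solvable effective problems such that no rescaling converts all deadlines for either one into deadlines for the other.

*Proof:* Clause (a) follows from Theorem (19), Kechris's theorem and Lemma (13)c. For (b), apply Theorem (20) to $A=\{f\}$.

For (c), being an index of a problem is an arithmetical condition. Solvability says that some hyperarithmetical function dominates a uniformly $\Sigma^1_1$ family. This is $\Pi^1_1$, since that class is closed under existential quantification over hyperarithmetical functions (Kleene; see [Sacks, 1990]). For hardness, take a recursive tree on $N$. Let $A=N^N$ if the tree has an infinite branch, and $A=\emptyset$ otherwise. The corresponding $\mathbf P(L)$ is solvable iff the tree is well founded.

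For (d), let $f(n)$ be the first stage by which all members of $B$ below $n$ have been enumerated. Then $B$ computes $f$, and every function dominating $\{f\}$ computes $B$. Apply Theorem (20) to $\{f\}$. For the second claim, do this for two Turing-incomparable r.e. sets. Each set computes a deadline for its own problem, and is computed by every such deadline. A rescaling of a function is recursive in that function, so a conversion in either direction would make the sets comparable. ■

By the last clause, difficulty in our sense is not linearly ordered. No assignment of ordinals could represent it faithfully.

## 7 Discrete types

We finish by comparing paces with the types of [Martin & Osherson, 2001]. Say that a formula $\psi$ *decides* $P_i$ at $\sigma$ if $\sigma\wedge\psi$ is satisfiable in $P_i$ and in no other cell. Given a well ordering $O$ of a set of formulas, the *discrete* scientist $\Delta[\mathbf P,O]$ finds the first formula that decides a cell at $\sigma$, and conjectures that cell. The *discrete type* of $\mathbf P$ is the least order type of an $O$ for which this scientist solves $\mathbf P$, if there is one. Formulas of any complexity are allowed.

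Martin and Osherson asked which problems have a discrete type, and whether it can exceed $\omega$. We answer both questions for elementary problems. The list we construct adapts the one in their Lemma (52), which treats $\forall$ formulas. The new step is to make arbitrary formulas refutable by omitting types.

(26) THEOREM: For an elementary problem $\mathbf P$, the following are equivalent.

(a) The discrete type of $\mathbf P$ is defined.

(b) $\mathbf P$ is solvable, and whenever $\sigma$ is satisfiable in $P_i$, some formula decides $P_i$ at $\sigma$.

(c) The discrete type of $\mathbf P$ is at most $\omega$.

In particular, (c) holds for every solvable problem with cells of the form $MOD(T\cup\{\theta_i\})$.

*Proof:* The last sentence follows from the equivalence, since $\theta_i$ supplies the formula in (b). Trivially, (c) implies (a). Assume (a), and extend $\sigma$ to an environment $e$ for a member of $P_i$. Some $\psi$ decides $P_i$ at some $e[k]$ that extends $\sigma$. Then $e[k]\wedge\psi$ decides $P_i$ at $\sigma$, which proves (b).

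Assume (b), and take $\pi_t$ and $j_t$ from Theorem (3). We may suppose that some cell is nonempty. We first show:

(27) If $\sigma$ is satisfiable in $P_i$, there is a formula $\varphi$ that implies $\sigma$, is satisfiable in $P_i$ and in no other cell, and has the following property. If $e$ is an environment for a member of another cell, then for almost all $k$, $e[k]\wedge\varphi$ is satisfiable in no cell.

Let $\psi$ decide $P_i$ at $\sigma$. Replace the free variables $\bar x$ of $\sigma\wedge\psi$ by new constants $\bar c$, and add the result to $T_i$, obtaining a consistent theory $T'$. Every countable model of $T'$ realizes some $\pi_t$ with $j_t=i$.

The omitting types theorem [Chang & Keisler, 1990, Sec. 2.2] says that if every countable model of a consistent countable theory realizes one of countably many partial types, then one of these types is implied, over the theory, by a formula consistent with it. So there are $t$ with $j_t=i$, and $\xi(\bar c,\bar y)$ consistent with $T'$, such that $T'\cup\{\xi\}\models\pi_t(\bar y)$. Here we rename the variables of $\pi_t$ so that $\bar y$ is disjoint from $\bar x$.

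Put $\varphi=\sigma\wedge\psi\wedge\xi(\bar x,\bar y)$. It is satisfiable in $P_i$ and in no other cell, and in $P_i$ it implies $\pi_t(\bar y)$. By (3)b and Lemma (1), an environment for a member of another cell eventually refutes a member of $\pi_t(\bar y)$. This proves (27).

Enumerate each $\pi_t$, and let $\pi_t[p]$ be the conjunction of its first $p$ members. Let $t(\sigma)$ be the least $t$, if any, such that $\sigma$ is logically consistent with $\pi_t$. List as $\sigma_0,\sigma_1,\ldots$ those $\sigma$ for which $\{\sigma\}\cup\pi_{t(\sigma)}$ is satisfiable in $\bigcup\mathbf P$.

Fix $q$, and put $t=t(\sigma_q)$. Take a member of $P_{j_t}$ and an assignment that satisfy $\{\sigma_q\}\cup\pi_t$. Extend $\sigma_q$ to $\sigma_q'$ by appending the true literal for each of the first $q$ atomic formulas. Let $\varphi_q$ be given by (27) for $\sigma_q'$ and $P_{j_t}$. By compactness, choose $p$ such that $\sigma_q\wedge\pi_{t'}[p]$ is inconsistent for all $t'<t$. Put
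$$\psi_q\ =\ \varphi_q\ \vee\ \bigvee_{t'<t}\pi_{t'}[p].$$
Then $\psi_q$ decides $P_{j_t}$ at $\sigma_q$. We show that any ordering of the $\psi_q$ of type at most $\omega$ succeeds.

Let $e$ be an environment for $\mathcal S\in P_i$ and $h$. Let $t_0$ be least with $\pi_{t_0}$ true under $h$, so that $j_{t_0}=i$. Choose $k_0$ such that $e[k_0]$ refutes the first false member of each $\pi_t$ with $t<t_0$. For $k\ge k_0$ we have $t(e[k])=t_0$, and $e[k]$ is some $\sigma_q$. So a formula of the list decides $P_i$ at $e[k]$. It remains to show that, for large $k$, none decides another cell.

Suppose that $\psi_q$ decides $P_j$ at $e[k]$, where $j\ne i$ and $k\ge k_0$. Then $\psi_q$ is false in $\mathcal S$ under $h$, and so is each of its disjuncts $\pi_{t'}[p]$. Hence $t(\sigma_q)\le t_0$, and all these disjuncts are inconsistent with $e[k_0]$. So $e[k]\wedge\varphi_q$ is satisfiable in $P_j$. It follows that $j=j_{t(\sigma_q)}$, and thus $t(\sigma_q)<t_0$.

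Choose $q_0$ such that the first $q_0$ atomic formulas include all those occurring in $e[k_0]$. The set $\pi_{t(\sigma_q)}$ is consistent with $\sigma_q'$ but not with $e[k_0]$. If $q\ge q_0$, then $\sigma_q'$ must therefore contradict an entry of $e[k_0]$. This is impossible, since $\varphi_q$ implies $\sigma_q'$. So $q<q_0$. By (27), each of these finitely many $\psi_q$ decides a wrong cell at $e[k]$ for only finitely many $k$. ■

So the solvable problems $\mathbf P(L)$ with $T_0=\{\theta_*\}$ all have discrete type at most $\omega$. Their difficulty lies in the choice of the list, which its order type does not register.

(28) COROLLARY: Let **Sym** be as in Section 6. For every hyperarithmetical set $B$ there is an effective problem $\mathbf P$, of discrete type at most $\omega$, such that $\Delta[\mathbf P,O]$ fails for every well ordering $O$ arithmetical in $B$.

*Proof:* Let $f$ be hyperarithmetical, and dominated by no function arithmetical in $B$. Apply Theorem (20) to $\{f\}$, with $T_0=\{\theta_*\}$. Theorem (26) bounds the type. By the completeness theorem, $\Delta[\mathbf P,O]$ is arithmetical in $O$. So it fails, by (20)c. ■

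## 8 Concluding remarks

The single infinite level found by Martin and Osherson contains as many degrees of difficulty as there are ways to dominate an analytic family. For lists of theories, enumeration still suffices at every degree, and all that it needs beyond deduction is a sufficiently fast pace. Measured by the size of formulas, the pace gives the data that successful scientists require. Measured by the search for proofs, it gives the oracles they require.

The results have three limits. First, a problem that is not axiomatic need not have an exhaustive or a preferred benchmark, so Theorem (12) measures it only relative to the cases chosen. Second, Theorem (26) says nothing about discrete types of problems that are not elementary.

Third, our enumerators run through $\pi$-sets, whereas Martin and Osherson's segmental scientists run through single formulas. For an exhaustive benchmark, (16)a and (16)c show that the sets $H(i,n)$ form tip-offs. The construction in their Proposition (44) therefore turns any pace into a successful segmental list. We do not know whether segmental scientists can also meet the deadlines of Theorem (12).
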